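# Dynamics of Boltzmann Q-Learning in Two-Player Games with Strictly Dominant Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a strictly dominant action for each player rules out in the deterministic, continuous-time dynamics of Boltzmann $Q$-learning. We show that any finite two-player game can be enlarged by one strictly dominant action per player without destroying its learning dynamics. At suitably transformed exploration rates, and after a transient, the relative probabilities of the old actions obey the original equations to any prescribed accuracy. Any given isolated hyperbolic set, whether a rest point, a cycle or a chaotic attractor, has a copy in a sufficiently accurate enlargement. If all the original recurrent dynamics is hyperbolic, no other recurrence appears. The construction needs widely separated payoff scales, and the old actions are played very rarely. In the other direction, dominance guarantees a globally stable rest point at all exploration rates if the loss from each dominated action varies with the opponent's action by a small enough factor. The critical common factor is $11.016\ldots$ for $2\times2$ games and $1+(2+o(1))/\ln n$ for $n\times n$ games. We also give an explicit symmetric $3\times3$ game with a strictly dominant action and an attracting limit cycle.

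## I. Introduction

A reinforcement learner estimates the value of its actions from experience, and must keep trying actions that currently look inferior [1]. When two such learners interact, the exploration of each changes the rewards of the other. Exploration then becomes part of a feedback loop, and its effect need not be a small blurring of rational play.

For $Q$-learning with Boltzmann action selection, this loop is described by replicator equations with an entropy term [2,3]. Their interior rest points are the logit quantal response equilibria [4]. Convergence is known for potential and zero-sum games [5–7] and for sufficiently high exploration rates [8], and a sharp high-temperature uniqueness threshold is given in [9]. In large random games, by contrast, simulations show cycles and chaos [10].

Kianercy and Galstyan [11] classified the two-action case (see also [12]). They found that a game with a single Nash equilibrium (NE) can have three rest points at intermediate exploration rates. In one region of their diagram, whose boundary they located numerically, this happens even though *both* agents have a strictly dominant action. Such games are strategically trivial, and without exploration every interior trajectory converges to the NE. With two actions, dissipation excludes cycles and chaos, so that case cannot show how far the effect goes. This raises a question that we have not seen addressed: which learning behaviors does a dominant action actually exclude?

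We show that, as far as hyperbolic dynamics is concerned, it excludes none. Our main result, Theorem 2, adds one strictly dominant action per player to an arbitrary game. The enlarged game reproduces the original dynamics, to any given accuracy, from all interior initial conditions and over any compact range of exploration rates, after an explicit change of those rates. The price is an extreme separation of scales.

We also find a condition under which dominance is enough. Theorem 1 gives global stability at all exploration rates when the loss from a dominated action does not depend too strongly on the opponent. The condition is sharp for $2\times2$ games, where it gives a formula for the boundary found in [11], and asymptotically sharp for large square games.

The closest earlier results concern other dynamics. Andrade, Frongillo and Piliouras [13] approximate arbitrary flows over finite times by replicator dynamics without exploration, for which a dominant action forces convergence. Hofbauer and Sandholm [14] add a *dominated* strategy to a cycling game and show that it survives under many evolutionary dynamics. For the logit Markov chain, dominant actions do have a strong consequence: the mixing time is bounded independently of the noise level [15]. Our idea of hiding a system in relative frequencies while controlling their total goes back to Smale's work on competing species [16].

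Section II sets up the equations. Section III states the two theorems and explains their mechanisms, Section IV gives examples, and Section V discusses limitations. The remaining proofs are in the appendices.

## II. Dynamics of Q-Learning

### A. Two-agent learning

The agents have $m$ and $n$ actions, with $m,n\ge2$, and mixed strategies $x$ and $y$. Their payoff matrices are $A=(a_{ij})$ and $B=(b_{ji})$, with the agent's own action as the first index. The first agent follows

$$\dot Q=\alpha_X(Ay-Q),\qquad x_i=\frac{e^{Q_i/T_X}}{\sum_k e^{Q_k/T_X}},\tag{1}$$

and the second follows the same rule with $B,x,\alpha_Y,T_Y$ in place of $A,y,\alpha_X,T_X$. The learning rates $\alpha_X,\alpha_Y$ and the exploration rates $T=(T_X,T_Y)$ are positive. For any two actions,

$$\frac{d}{dt}\ln\frac{x_i}{x_k}=\alpha_X\Big[\frac{(Ay)_i-(Ay)_k}{T_X}-\ln\frac{x_i}{x_k}\Big].\tag{2}$$

The replicator equations of [11] are the case $\alpha_X=T_X$, $\alpha_Y=T_Y$. Adding a constant to a payoff matrix changes nothing. Neither does multiplying an agent's payoffs and exploration rate by the same positive number.

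Put $u_i=\ln(x_i/x_1)$ and $v_j=\ln(y_j/y_1)$, and let $z=(u,v)$. We write the dynamics as $\dot z=F(z)$, with flow $\varphi_t$. The payoff terms in Eq. (2) are bounded, so there is a compact global attractor. It consists of the solutions that are bounded for all $t\in\mathbb R$.

We use the following standard terms [17,18].

- A *hyperbolic set* is a union of finitely many hyperbolic rest points and a compact invariant set without rest points. On the latter, the tangent space splits invariantly into the flow direction, a uniformly contracted part and a uniformly expanded part. Either piece of the union may be empty.
- Such a set is *isolated* if it is the largest invariant set in some compact neighborhood, and *attracting* if it is asymptotically stable.
- Two invariant sets are *orbit equivalent* if a homeomorphism between them maps oriented orbits to oriented orbits.
- The *chain recurrent set* consists of the points that return to themselves along pseudo-orbits with arbitrarily small jumps. It contains the limit set of every forward trajectory.

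### B. Groups of actions

Let $S$ be a nonempty proper subset of the first agent's actions. Let $\bar r_S$ and $H_S$ be the expected reward and the entropy of $x$ conditioned on $S$. The quantity $\ln\sum_{i\in S}e^{Q_i/T_X}$ equals the conditional mean of $Q/T_X$ plus $H_S$. Its time derivative is the conditional mean of $\dot Q/T_X$. Hence the log-odds $w=\ln[x(S)/x(S^c)]$ obey

$$\dot w=\alpha_X\Big[\frac{\bar r_S-\bar r_{S^c}}{T_X}+H_S-H_{S^c}-w\Big].\tag{3}$$

We write $\sigma(w)=1/(1+e^{-w})$, so that $x(S)=\sigma(w)$.

### C. Games with dominant actions

Suppose each agent has a strictly dominant action, labeled $0$. The first agent's *losses* $\ell_{ij}=a_{0j}-a_{ij}$ are then positive for all $i\neq0$ and all $j$. Define the *loss ratio*

$$\kappa_X=\max_{i\ne0}\ \max_{j,k}\ \ell_{ij}/\ell_{ik},$$

and define $\kappa_Y$ likewise. In the variables $U_i=\ln(x_0/x_i)$ and $V_j=\ln(y_0/y_j)$, with $i,j\ne0$, Eq. (2) reads

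$$\dot U=\alpha_X[G^X(V)-U],\qquad \dot V=\alpha_Y[G^Y(U)-V].\tag{4}$$

Here $G^X_i=\bar\ell_i/T_X$ with $\bar\ell_i=\sum_j\ell_{ij}y_j$, and $G^Y$ is analogous. Differentiation gives

$$\partial G^X_i/\partial V_j=-y_j(\ell_{ij}-\bar\ell_i)/T_X.\tag{5}$$

## III. Analysis of Asymptotic Behavior

### A. Small loss ratios

The logarithmic derivatives of $G^X$ do not involve $T_X$. Bounding them therefore gives a criterion that holds at all exploration rates. Define

$$\Gamma_2(\kappa)=\max_{0<s\le1/2}\frac{(\kappa-1)s(1-s)}{1+(\kappa-1)s}\ln\frac{1-s}{s},$$

$$\Gamma_n(\kappa)=2\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\ln\frac{n(\sqrt\kappa+1)^2}{2}\qquad(n\ge3).$$

Appendix A shows that, whenever all $V_j$ are positive,

$$\sum_{j\neq0}\Big|\frac{\partial\ln G^X_i}{\partial\ln V_j}\Big|\le\Gamma_n(\kappa_X).\tag{6}$$

**Theorem 1.** *Consider $m\times n$ games in which both agents have a strictly dominant action.*

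*(a) If $\Gamma_n(\kappa_X)\Gamma_m(\kappa_Y)<1$, there is a globally asymptotically stable rest point at all exploration and learning rates.*

*(b) Let $m=n=2$, and let each agent's loss be larger against the opponent's dominated action than against the dominant one. If $\Gamma_2(\kappa_X)\Gamma_2(\kappa_Y)>1$, there are at least three rest points at some exploration rates.*

*(c) Let $\kappa_n^*$ be the supremum of those $\kappa$ for which the conclusion of (a) holds in all such $n\times n$ games with $\kappa_X,\kappa_Y\le\kappa$. Then $\kappa_2^*=11.016\ldots$ is the root larger than $1$ of $\ln\kappa=2(\kappa+1)/(\kappa-1)$, and*

$$\kappa_n^*=1+\frac{2+o(1)}{\ln n}\qquad(n\to\infty).$$

To prove (a), give the positive orthant Thompson's metric $d(U,U')=\max_i|\ln(U_i/U_i')|$ [19]. By Eq. (6), $G^X$ has Lipschitz constant at most $\Gamma_n(\kappa_X)$ in this metric. Every solution in the global attractor satisfies

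$$U(t)=\int_0^\infty\alpha_Xe^{-\alpha_Xs}\,G^X(V(t-s))\,ds,$$

and similarly for $V$. The two projections of the attractor thus lie in compact subsets of the open orthants, and have finite diameters $D_X$ and $D_Y$.

Componentwise inequalities survive averaging, so $D_X\le\Gamma_n(\kappa_X)D_Y$. Likewise $D_Y\le\Gamma_m(\kappa_Y)D_X$. Under the hypothesis of (a) both diameters vanish, and the global attractor is a point. Parts (b) and (c) are proved in Appendix A.

In the notation of [11], the games in (b) form the region $a,c>0$, $b/a>0$, $d/c<-1$, up to relabeling. The boundary found there numerically is therefore

$$\Gamma_2\Big(1+\frac ab\Big)\,\Gamma_2\Big(\frac{d}{c+d}\Big)=1.$$

### B. General case

We now drop the bound on the loss ratios. Let $\mathcal G=(A,B)$ be an arbitrary game, with actions $1,\dots,m$ and $1,\dots,n$. Subtract a constant so that all its payoffs are negative. For $L,\delta>0$, define a game $\mathcal G_L$ by giving each agent a new action $0$:

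$$\hat A=\begin{pmatrix}L&0\ \cdots\ 0\\ \mathbf 0&A\end{pmatrix},\qquad
\hat B=\begin{pmatrix}\delta&L+\delta\ \cdots\ L+\delta\\ \mathbf 0&B\end{pmatrix}.\tag{7}$$

Action $0$ is strictly dominant for both agents, and deleting it leaves $\mathcal G$.

To exploration rates $T$ for $\mathcal G$ we associate rates $\hat T$ for $\mathcal G_L$ by

$$\hat T_X=\epsilon_YT_X,\quad \hat T_Y=\epsilon_XT_Y,\qquad
\epsilon_Y=\sigma\Big(-\frac L{T_Y}\Big),\quad \epsilon_X=\sigma\Big(-\frac{L}{T_X}e^{L/T_Y}\Big).\tag{8}$$

The learning rates are left unchanged. We fix a compact set $\mathcal K\subset(0,\infty)^2$ of values of $T$, and take any $\delta$ with $0<\delta\le\min_{T\in\mathcal K}\hat T_Y$. The game $\mathcal G_L$ is thus the same for all $T\in\mathcal K$.

The numbers in Eq. (8) satisfy

$$\sigma^{-1}(\epsilon_X)=-L(1-\epsilon_Y)/\hat T_X,\qquad \sigma^{-1}(\epsilon_Y)=-L\epsilon_X/\hat T_Y.\tag{9}$$

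These are the rest point equations of a two-action game in the class $ac<0$ of [11]. One response is increasing and the other decreasing, so they have exactly one solution for each $\hat T$. In particular, $T\mapsto\hat T$ is a bijection of the open quadrant.

In $\mathcal G_L$, let $\tilde x,\tilde y$ be the strategies conditioned on the old actions, and let $z$ be their log-ratios. Describe the total probabilities of the old actions by

$$p=\sigma^{-1}(1-x_0)-\sigma^{-1}(\epsilon_X),\qquad q=\sigma^{-1}(1-y_0)-\sigma^{-1}(\epsilon_Y).$$

Then $1-x_0=\epsilon_X[1+f(p)]$ and $1-y_0=\epsilon_Y[1+g(q)]$, where

$$f(p)=\frac{(1-\epsilon_X)(e^p-1)}{1+\epsilon_X(e^p-1)}\tag{10}$$

and $g$ is the same function with $\epsilon_Y$. Equations (2), (3) and (9) give the exact system

$$\begin{aligned}
\dot z&=F(z)+g(q)F_1(z)+f(p)F_2(z),\\
\dot p&=c_X[L+\bar a(z)]\,g(q)-\alpha_Xp+h_X(z),\\
\dot q&=-c_Y[L-\bar b(z)]\,f(p)-\alpha_Yq+h_Y(z).
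\end{aligned}\tag{11}$$

Here $F$ is the vector field of $\mathcal G$ at the rates $T$. The fields $F_1$ and $F_2$ are its payoff terms in the $u$ and $v$ components, respectively. The other coefficients are

$$c_X=\frac{\alpha_X}{T_X},\quad c_Y=\frac{\alpha_Y}{T_Y},\quad \bar a=\tilde x\cdot A\tilde y<0,\quad \bar b=\tilde y\cdot B\tilde x<0,$$

$$h_X=c_X\bar a+\alpha_XH(\tilde x),\qquad h_Y=c_Y\bar b+\alpha_Y[H(\tilde y)-\delta/\hat T_Y],$$

where $H$ is the entropy.

For large $L$, the pair $(p,q)$ is a stiff predator–prey oscillator, damped by the dissipation that exploration provides. It holds the old actions at total probabilities close to $\epsilon_X$ and $\epsilon_Y$. Their rarity shrinks the payoff differences among them, and the lower exploration rates in Eq. (8) compensate for this.

**Theorem 2.** *Let $\mathcal G$ be any finite two-player game. Fix the learning rates and the compact set $\mathcal K$. Compare $\mathcal G$ at rates $T\in\mathcal K$ with $\mathcal G_L$ at rates $\hat T$.*

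*(a) There is a constant $C$ such that, for all large $L$ and all $T\in\mathcal K$, every interior trajectory of $\mathcal G_L$ satisfies, from some time on,*

$$|p|,\ |q|,\ |\dot z-F(z)|\le C/L.$$

*(b) Let $\Lambda$ be an isolated hyperbolic set of $\mathcal G$ at some $T\in\mathcal K$. For all large $L$, the game $\mathcal G_L$ has an isolated hyperbolic set orbit equivalent to $\Lambda$, whose $z$-projection lies in any prescribed neighborhood of $\Lambda$. It is attracting if $\Lambda$ is.*

*(c) Suppose the chain recurrent set of $\mathcal G$ is an isolated hyperbolic set at every $T\in\mathcal K$. Then, for all large $L$ and all $T\in\mathcal K$, the chain recurrent sets of $\mathcal G$ and $\mathcal G_L$ are orbit equivalent.*

The proof is in Appendix B. The difficulty is that the frequency of the oscillator grows with $L$ while its damping does not. The usual theory of normally attracting slow manifolds therefore does not apply.

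For a single pair $T$, the change of exploration rates can be avoided. The game $(\hat A/\epsilon_Y,\hat B/\epsilon_X)$ has the dynamics (11) at the original rates $T$. In this form the theorem also covers the normalization $\alpha=T$ of [11].

Combining Theorem 2 with an approximation argument, given in Appendix C, yields the following.

**Corollary 3.** *Let $\Lambda$ be an isolated hyperbolic set of a smooth vector field on $\mathbb R^d$, and prescribe any positive exploration and learning rates. Some finite game in which both agents have a strictly dominant action has a hyperbolic set orbit equivalent to $\Lambda$. This set is attracting if $\Lambda$ is.*

*Making the dynamics visible.* In $\mathcal G_L$ the motion takes place among rare actions. One further action transfers it to the probability of the dominant action itself.

Fix $T$. Choose $M$ so that $d_j=M+a_{2j}-a_{1j}\ge0$ for all $j$, and shift $A$ so that its entries are below $-\max_jd_j$. Give the first agent an action $0'$, against which the opponent earns the same as against $0$. Let $0'$ lose $\hat T_X$ against action $0$, and $\hat T_X+d_j$ against the old action $j$. Then $r=\ln(x_0/x_{0'})-u_2$ obeys

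$$\dot r=\alpha_X\big[1+(1+g(q))M/T_X-r\big].$$

Append $r$ to $z$, and define $p$ from the total probability of the old actions as before. By Eq. (3), the system keeps the form (11). The function $\bar a$ becomes $\bar a+\sigma(-r-u_2)\,d\cdot\tilde y$, which is still negative, and $h_X$ changes by a bounded smooth function. Appendix B therefore applies unchanged, and eventually

$$x_0(t)=\sigma\big(1+M/T_X+u_2(t)\big)+O(1/L).$$

## IV. Examples

The following games are symmetric and are played at equal exploration rates.

Our first example is a Prisoner's Dilemma. With defection listed first, let

$$A=B=\begin{pmatrix}7&192\\0&100\end{pmatrix}.$$

The loss ratio is $92/7>\kappa_2^*$. Cooperation loses $12$ against an opponent who cooperates with probability $1/17$, and $24$ when that probability is $1/5$. At $T_X=T_Y=6/\ln2$, these losses give odds of cooperation $1/4$ and $1/16$. Hence the cooperation probabilities $(1/5,1/17)$ and $(1/17,1/5)$ are both rest points. This corrects the statement in [11] that a single NE and equal exploration rates force a single rest point.

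Next, exploration can create exponentially many stable rest points. Take $n$ actions, $T_X=T_Y=1$, and losses $\ell_{ii}=L+(4\ln2)e^L$ and $\ell_{ij}=L$ for $j\ne i$. Put $U_i=L+P_i$ and $V_i=L+P_i'$. As $L\to\infty$, Eq. (4) converges in $C^1$ on compact sets to $n-1$ independent copies of

$$\dot P=\alpha_X[(4\ln2)e^{-P'}-P],\qquad \dot P'=\alpha_Y[(4\ln2)e^{-P}-P'].$$

This system has the rest points $(\ln2,2\ln2)$, $(2\ln2,\ln2)$ and $(t,t)$, where $te^t=4\ln2>e$. At a rest point the Jacobian has negative trace and determinant $\alpha_X\alpha_Y(1-PP')$. Since $2\ln^22<1<t^2$, the first two are sinks and the third is a saddle. For large $L$ the game therefore has at least $3^{n-1}$ rest points, of which at least $2^{n-1}$ are stable.

Finally, cycles do not require extreme scales. Two actions per agent cannot produce them [11], but three can. Let $c=\ln8\approx2.079$ and

$$A=B=-\begin{pmatrix}0&0&0\\ c-1&c+10&c-2\\ c-\tfrac32&c+2&c+10\end{pmatrix}.\tag{12}$$

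The first action is strictly dominant. Take equal learning rates and a common exploration rate $T_X=T_Y$. When that rate equals $1$, the strategies $x=y=(0.8,0.1,0.1)$ form a rest point. Appendix D shows that it undergoes a supercritical Hopf bifurcation, so there is an attracting limit cycle at all rates slightly below $1$. Limit cycles of the related logit dynamics are known in rock–paper–scissors games [20], where best responses themselves cycle. In Eq. (12) the best response never changes.

## V. Discussion

The extra rest points found in [11] are the two-dimensional case of a general phenomenon. Dominance fixes the sign of certain payoff differences, whereas a Boltzmann learner responds to their size. If the opponent has little influence on that size, Theorem 1 gives convergence. If the influence is unrestricted, Theorem 2 shows that any game can be hidden beneath one dominant action per player.

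These results concern the deterministic equations. In Theorem 2 the probability $\epsilon_X$ is doubly exponentially small in $L$, so we make no claim about algorithms that sample actions over realistic times. The enlargement treats the two agents differently even when $\mathcal G$ is symmetric. Its exact conclusions require hyperbolicity, and at bifurcation points only the approximate statement (a) is asserted.

It remains open whether one added action can achieve the same effect with milder scales. We have also not determined $\kappa_n^*$ for any fixed $n\ge3$.

## Appendix A: The loss ratio threshold

*Proof of Eq. (6).* Write $\kappa=\kappa_X$, and scale row $i$ of the losses so that its minimum is $1$. By Eq. (5), the left side of Eq. (6) equals $\sum_{j\ne0}\pi_jV_j$, where

$$\pi_j=y_j|\ell_{ij}-\bar\ell_i|/\bar\ell_i.$$

For $n=2$, put $s=y_1<1/2$ and $\Delta=|\ell_{i1}-\ell_{i0}|\le\kappa-1$. Then $\pi_1=s(1-s)\Delta/\bar\ell_i$ and $\bar\ell_i\ge1+s\Delta$. The bound follows because $\Delta/(1+s\Delta)$ increases with $\Delta$.

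For general $n$, put $\Pi=\sum_{j\neq0}\pi_j$, which we may assume positive. By convexity, a variable in $[1,\kappa]$ with mean $\bar\ell$ has mean absolute deviation at most $2(\kappa-\bar\ell)(\bar\ell-1)/(\kappa-1)$. After division by $\bar\ell$, this is largest at $\bar\ell=\sqrt\kappa$. Hence

$$\Pi\le\Pi_*=2\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Since $V_j\le\ln(1/y_j)$ and $\pi_j/y_j\le\kappa-1$, Jensen's inequality gives

$$\sum_{j\neq0}\pi_jV_j\le\Pi\ln\frac{n(\kappa-1)}{\Pi}.$$

We have $n(\kappa-1)/\Pi_*=n(\sqrt\kappa+1)^2/2>e$. The right side is therefore increasing on $(0,\Pi_*]$, and its value at $\Pi_*$ is $\Gamma_n(\kappa)$.

*Proof of Theorem 1(b).* Let $s,s'\in(0,1/2)$ attain the maxima defining $\Gamma_2(\kappa_X)$ and $\Gamma_2(\kappa_Y)$. Choose $T_X,T_Y>0$ so that $y_1=s$, $x_1=s'$ is a rest point. At this fixed point, the derivative of $G^X\circ G^Y$ equals the product of the two logarithmic derivatives, which is $\Gamma_2(\kappa_X)\Gamma_2(\kappa_Y)>1$. The map is bounded, so it has another fixed point on each side.

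*Proof of Theorem 1(c).* By (a) and (b), $\kappa_2^*$ solves $\Gamma_2(\kappa)=1$. Equivalently,

$$\frac1{\kappa-1}=\max_{0<s\le1/2}\,[s(1-s)t-s],\qquad t=\ln\frac{1-s}s.$$

The maximum occurs where $t\tanh(t/2)=2$, and equals $(t-2)/4$. Hence $\kappa=(t+2)/(t-2)=e^t$, which gives the stated equation.

Now let $\kappa=1+\gamma/\ln n$. Then $\Gamma_n(\kappa)\to\gamma/2$, so (a) applies for $\gamma<2$ and large $n$.

For $\gamma>2$, consider a symmetric game with two groups $S_+,S_-$ of $k=\lfloor(n-1)/2\rfloor$ dominated actions each. An action in a group loses $\kappa$ against its own group and $1$ against every other action. The remaining dominated action, if there is one, always loses $\kappa$.

Let $t=\ln k-\ln\ln k$. By continuity, there is a common exploration rate $T_0\in[1/t,\kappa/t]$ with a symmetric rest point at which $U_i=V_i=t$ on both groups. Each group then has probability $s$, where $s\to1/2$ as $n\to\infty$.

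Consider the vector equal to $\pm1$ on $S_\pm$ and to $0$ elsewhere. By Eq. (5), it is an eigenvector of $DG^X=DG^Y$ with eigenvalue $-\lambda$, where

$$\lambda=s(\kappa-1)/T_0\to\gamma/2>1.$$

On the corresponding invariant plane, the Jacobian of Eq. (4) has determinant $\alpha_X\alpha_Y(1-\lambda^2)$, which is negative for large $n$. The rest point is then unstable, so no rest point is globally stable. ∎

## Appendix B: Persistence of the dynamics in the enlarged game

Throughout, $L$ is large. Positive constants $c,C,C_1,C_2$ and all $O(\cdot)$ bounds are independent of $L$ and of $T\in\mathcal K$. We use only the following properties of Eq. (11).

- Each component of $F$ is a bounded function minus $\alpha_X$ or $\alpha_Y$ times the corresponding coordinate.
- The functions $F_1,F_2,\bar a,\bar b,h_X,h_Y$ are bounded, and $\bar a,\bar b\le0$. Their derivatives of each order, and those of $F$, are uniformly bounded on compact sets.
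- The functions $f,g$ are increasing, exceed $-1$ and vanish at $0$. On compact intervals their derivatives of each order are uniformly bounded, and $f',g'\ge c$. This follows from Eq. (10), since $0<\epsilon_X,\epsilon_Y<1/2$.

### 1. A bounded absorbing set

Let $E=c_Y\int_0^pf+c_X\int_0^qg$. The terms proportional to $L$ cancel in its derivative:

$$\dot E=c_Xc_Y(\bar a+\bar b)fg-c_Y\alpha_Xpf-c_X\alpha_Yqg+c_Yh_Xf+c_Xh_Yg.$$

Because $f,g>-1$, we have $-fg\le|f|+|g|$. Together with $\bar a+\bar b\le0$, this gives

$$\dot E\le-c(pf+qg)+C(|f|+|g|).$$

For any $R>0$ we have $|f(p)|\le pf(p)/R+\max_{[-R,R]}|f|$. Also $pf(p)\ge\int_0^pf\ge c(|p|-1)$, and the same bounds hold for $g$. Taking $R$ large yields $\dot E\le-cE+C$.

Thus every trajectory enters and remains in a uniformly bounded set $\{E\le C_1\}$. There $f$ and $g$ are bounded, so $z$ enters and remains in a fixed cube $Z$. We choose $Z$ so large that $F$ also points inward on its boundary and the global attractor of $\mathcal G$ lies in its interior. Put $\mathcal B=Z\times\{E\le C_1\}$.

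### 2. A thin absorbing set

Put $\mu=c_X(1+\bar a/L)$ and $\nu=c_Y(1-\bar b/L)$. These functions are bounded away from zero and have gradients $O(1/L)$. Near $Z$, define

$$p^0=f^{-1}\Big(\frac{h_Y}{L\nu}\Big),\qquad q^0=g^{-1}\Big(\frac{-h_X}{L\mu}\Big),$$

$$\bar p=f^{-1}\Big(\frac{h_Y-\alpha_Yq^0-Dq^0\cdot F}{L\nu}\Big),\qquad
\bar q=g^{-1}\Big(\frac{-h_X+\alpha_Xp^0+Dp^0\cdot F}{L\mu}\Big).$$

All four functions are $O(1/L)$ in $C^2$, and the differences $\bar p-p^0$ and $\bar q-q^0$ are $O(L^{-2})$ in $C^2$. Introduce

$$\xi=p-\bar p(z),\quad \eta=q-\bar q(z),\quad \tilde f=f(\bar p+\xi)-f(\bar p),\quad \tilde g=g(\bar q+\eta)-g(\bar q).$$

Equation (11) becomes the case $\theta=1$ of the family

$$\begin{aligned}
\dot z&=F+\theta(gF_1+fF_2),\\
\dot\xi&=L\mu\tilde g-\alpha_X\xi+\theta e_X,\\
\dot\eta&=-L\nu\tilde f-\alpha_Y\eta+\theta e_Y,
\end{aligned}\qquad 0\le\theta\le1.\tag{B1}$$

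Here

$$e_X=\alpha_X(p^0-\bar p)+D(p^0-\bar p)\cdot F-D\bar p\cdot(gF_1+fF_2),$$

and $e_Y$ is the same expression with $\alpha_Y,q^0,\bar q$. On $\mathcal B$,

$$|e_X|+|e_Y|\le CL^{-2}+CL^{-1}(|\xi|+|\eta|),$$

and the first derivatives of $e_X,e_Y$ are $O(1/L)$.

Let $W=\nu\int_0^\xi\tilde f+\mu\int_0^\eta\tilde g$, with the integrals taken at fixed $z$. On $\mathcal B$, the function $W$ is comparable to $\xi^2+\eta^2$, and $\partial_zW=O(W/L)$. The terms of order $L$ cancel again, leaving

$$\dot W=-\nu\alpha_X\xi\tilde f-\mu\alpha_Y\eta\tilde g+O(W/L)+O(L^{-2}\sqrt W)\le-cW+CL^{-4}.\tag{B2}$$

Take $C_2=2C/c$ and put

$$\mathcal N=\{z\in Z,\ W\le C_2L^{-4}\}\subset\mathcal B.$$

This set is forward invariant for every $\theta$. For $\theta=1$ it absorbs every trajectory and contains the global attractor. On $\mathcal N$ we have $\xi,\eta=O(L^{-2})$, and hence $p,q=O(1/L)$. This proves Theorem 2(a).

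For $\theta=0$, the last term of Eq. (B2) is absent. Every orbit that stays in $\mathcal N$ for all $t\in\mathbb R$ then has $\xi=\eta=0$, and is an orbit of $\varphi_t$.

### 3. Linear stability analysis

Linearize Eq. (B1) along an orbit in $\mathcal N$, with tangent vector $(z',\xi',\eta')$. Since $\xi,\eta=O(L^{-2})$,

$$\begin{aligned}
\dot z'&=[DF(z)+O(1/L)]z'+O(|\xi'|+|\eta'|),\\
\dot\xi'&=L\mu g'(\bar q)\eta'-\alpha_X\xi'+O(1/L)(|z'|+|\xi'|+|\eta'|),\\
\dot\eta'&=-L\nu f'(\bar p)\xi'-\alpha_Y\eta'+O(1/L)(|z'|+|\xi'|+|\eta'|).
\end{aligned}$$

Set $\chi=\sqrt L\,\big(\sqrt{\nu f'(\bar p)}\,\xi',\ \sqrt{\mu g'(\bar q)}\,\eta'\big)$. The weights have logarithmic time derivatives $O(1/L)$. Up to errors $O(L^{-1/2})(|z'|+|\chi|)$, we obtain

$$\dot z'=DF(z)z',\qquad \dot\chi=\begin{pmatrix}-\alpha_X&\omega\\-\omega&-\alpha_Y\end{pmatrix}\chi,\qquad \omega=L\sqrt{\mu\nu f'(\bar p)g'(\bar q)}.$$

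The large entry $\omega$ appears only in the skew-symmetric part, so it does not affect the growth of $|\chi|$.

Fix $\tau>0$. By Gronwall's inequality, the time-$\tau$ map sends $z$ to $\varphi_\tau(z)+O(1/L)$. In the coordinates $(z',\chi)$, its derivative is

$$\begin{pmatrix}D\varphi_\tau(z)&0\\0&R\end{pmatrix}+O(L^{-1/2}),\qquad \|R\|\le e^{-\alpha_-\tau},\quad\|R^{-1}\|\le e^{\alpha_+\tau},\tag{B3}$$

uniformly in $\theta$. Here $\alpha_-$ and $\alpha_+$ are the smaller and larger learning rates.

### 4. Hyperbolic sets

We use two standard results [17,21].

*Cone criterion.* Suppose an invertible linear cocycle over a compact set is close to a block-diagonal one whose blocks have separated growth rates. Then it has a continuous invariant splitting with the same dimensions and nearly the same rates. The required closeness depends only on the rates and on bounds for the blocks and their inverses.

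*Structural stability.* Suppose the largest invariant set in a compact region is hyperbolic and lies in the interior of the region. Then the same holds for all $C^1$-nearby vector fields, and the resulting sets are orbit equivalent.

Let $\mathcal U\subset\operatorname{int}Z$ be a compact isolating neighborhood of $\Lambda$. Let $\Lambda_\theta$ be the largest invariant set of Eq. (B1) in $\mathcal N_{\mathcal U}=\mathcal N\cap\{z\in\mathcal U\}$.

*The sets $\Lambda_\theta$ are isolated.* Let $\mathcal U'\subset\mathcal U$ be an open neighborhood of $\Lambda$. By compactness there are $t_0,d_0>0$ such that every $\varphi$-orbit through $\mathcal U\setminus\mathcal U'$ reaches distance $d_0$ from $\mathcal U$ at some time $|t|\le t_0$. Over such times, the projection of an orbit in $\Lambda_\theta$ follows $\varphi$ within $O(1/L)$. So for large $L$, every $\Lambda_\theta$ projects into $\mathcal U'$. Equation (B2) also gives $W\le C_2L^{-4}/2$ on $\Lambda_\theta$. Thus $\Lambda_\theta$ lies in the interior of $\mathcal N_{\mathcal U}$.

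*The sets $\Lambda_\theta$ are hyperbolic.* Consider first the part of $\Lambda$ without rest points, with splitting $E^s\oplus\mathbb RF\oplus E^u$. Use a continuous norm in which $|F|=1$ there. Choose $\tau$ so that $D\varphi_\tau|E^s$ and $D\varphi_{-\tau}|E^u$ have norm at most $1/4$, and $e^{-\alpha_-\tau}\le1/4$.

Extend the splitting continuously to a neighborhood, and add the $\chi$-plane to $E^s$. If $\mathcal U'$ is small and $L$ is large, Eq. (B3) and the cone criterion apply for every $\theta$. They split the tangent bundle of the corresponding part of $\Lambda_\theta$ into a contracted bundle, a line bundle and an expanded bundle.

The vector field is a bounded invariant section, so it has no component in the contracted or expanded bundle. It does not vanish there, because $\dot z=F+O(1/L)$. It therefore spans the line bundle, and this part of $\Lambda_\theta$ is hyperbolic.

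Near a rest point of $\Lambda$, the same argument has no line bundle. It shows that the nearby part of $\Lambda_\theta$ consists of hyperbolic rest points.

*Continuation.* Now fix a large $L$. By structural stability, the orbit equivalence class of $\Lambda_\theta$ is locally constant in $\theta$, and hence constant on $[0,1]$. Since $\Lambda_0=\Lambda\times\{0\}$, the set $\Lambda_1$ is the required copy.

If $\Lambda$ is attracting, choose $\mathcal U$ to be a sublevel set of a smooth Lyapunov function, so that $F$ points strictly inward on its boundary. For large $L$, Eq. (B1) then points strictly inward on the boundary of $\mathcal N_{\mathcal U}$. Hence $\Lambda_1$ is attracting. This proves Theorem 2(b).

### 5. Recurrent points

Let $\mathcal R(T)$ be the chain recurrent set of $\mathcal G$. We use two facts from Conley's theory [18]. The flow restricted to $\mathcal R(T)$ is itself chain recurrent, a property preserved by orbit equivalence. Also, closed pseudo-orbits in $Z$ with flow times in $[1,2]$ and sufficiently small jumps lie in any given neighborhood of $\mathcal R(T)$.

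Fix $T^0\in\mathcal K$, and apply Step 4 to $\Lambda=\mathcal R(T^0)$. That step needs only that the $z$-motion and the upper block of Eq. (B3) be sufficiently close to those at $T^0$. It therefore applies with one threshold for $L$ to all $T$ near $T^0$.

For these $T$, the set $\Lambda_1$ is orbit equivalent to $\Lambda_0$. By structural stability, $\Lambda_0$ is orbit equivalent to $\mathcal R(T^0)$. Both sets therefore consist of chain recurrent points.

Conversely, take a closed pseudo-orbit with very small jumps in the global attractor of $\mathcal G$ at $T$, or of $\mathcal G_L$ at $\hat T$. Its $z$-projection is a closed pseudo-orbit of $\mathcal G$ at $T^0$, with jumps larger by at most $O(|T-T^0|+1/L)$. So for $T$ near $T^0$ and $L$ large, both chain recurrent sets project into $\mathcal U$. Being invariant, they equal $\Lambda_0$ and $\Lambda_1$, respectively.

Finitely many such neighborhoods cover $\mathcal K$, which proves Theorem 2(c). ∎

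## Appendix C: Realization of a given hyperbolic set

By Theorem 2 and the rescaling described after it, it suffices to realize $\Lambda$ in some game, with or without dominant actions. We adapt the familiar approximation of flows by recurrent networks [22].

Let $\Xi$ be the given vector field. On $\mathbb R^{2d}$, consider

$$\dot s=\alpha_X(s'-s),\qquad \dot s'=\alpha_Y[s+\varepsilon\,\Xi(s)-s'].\tag{C1}$$

For $\varepsilon=0$, the diagonal is a normally attracting manifold of rest points. By Fenichel's theorem [23], any compact piece of it persists for small $\varepsilon>0$ as a normally attracting, locally invariant manifold. After time is rescaled by $\varepsilon\alpha_X\alpha_Y/(\alpha_X+\alpha_Y)$, the vector field on this manifold tends to $\Xi$ in $C^1$. We can therefore fix $\varepsilon$ so that Eq. (C1) has an isolated hyperbolic copy of $\Lambda$, attracting if $\Lambda$ is.

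Choose smooth maps $\psi_1,\psi_2:[0,1]^d\to\mathbb R^d$ such that $\psi_1(\sigma(s))=s$ and $\psi_2(\sigma(s))=s+\varepsilon\,\Xi(s)$ for $s$ in a large cube. Here $\sigma$ acts componentwise. Let each agent's actions be the $d\times N$ arrays of zeros and ones, and let $k(i)\in\mathbb Z^d$ be the vector of row sums of the array $i$. Set

$$a_{ij}=T_X\,k(i)\cdot\psi_1(k(j)/N),\qquad b_{ji}=T_Y\,k(j)\cdot\psi_2(k(i)/N).$$

The strategies $x_i\propto e^{k(i)\cdot s}$, $y_j\propto e^{k(j)\cdot s'}$ form a linear subspace in log-ratio coordinates. This subspace contains the payoff terms of Eq. (2). It is thus invariant, and the dynamics on the quotient is a linear contraction.

On the subspace, the entries of the arrays are independent Bernoulli variables. Hence

$$\dot s=\alpha_X[(\mathsf B_N\psi_1)(\sigma(s'))-s],\qquad \dot s'=\alpha_Y[(\mathsf B_N\psi_2)(\sigma(s))-s'],$$

where $\mathsf B_N$ is the tensor-product Bernstein operator. Bernstein polynomials of a smooth function converge to it in $C^1$, so the copy of $\Lambda$ persists for large $N$. Because the quotient is uniformly contracted, the copy is isolated and hyperbolic in the full state space, and attracting if $\Lambda$ is. This proves Corollary 3. ∎

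## Appendix D: The limit cycle in the three-action game

Rescale time so that both learning rates are $1$. Let $G$ be the map of Eq. (4) for the game (12) at exploration rate $1$, and let $U^*=(c,c)$. For $\xi\in\mathbb C^2$ put $\langle\xi\rangle=(\xi_1+\xi_2)/10$. With all operations on vectors taken componentwise,

$$G(U^*+\xi)=U^*+N\,\frac{e^{-\xi}-1}{1+\langle e^{-\xi}-1\rangle},\qquad N=\begin{pmatrix}1&-1/5\\1/5&1\end{pmatrix}.$$

The fraction equals $-\xi+\frac12\xi*\xi-\frac16K(\xi,\xi,\xi)+O(|\xi|^4)$. The symmetric multilinear maps here are determined by

$$\xi*\eta=\xi\eta-\langle\xi\rangle\eta-\langle\eta\rangle\xi,$$

$$K(\xi,\xi,\xi)=\xi^3-3\langle\xi\rangle\xi^2+(6\langle\xi\rangle^2-3\langle\xi^2\rangle)\xi.$$

Put $U=U^*+s+a$ and $V=U^*+s-a$. On the center manifold $s=O(|a|^2)$, and to the relevant order

$$\dot s=-(I+N)s+\tfrac12N(a*a),\qquad \dot a=(N-I)a-N(s*a)+\tfrac16NK(a,a,a).$$

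The vector $\phi=(1,-i)$ satisfies $N\phi=\lambda\phi$ with $\lambda=1+i/5$. The eigenvalues of the system are therefore $\pm i/5$ and $-2\pm i/5$.

*Crossing.* Let $\beta$ be the inverse of the common exploration rate. Along the symmetric branch $U=\beta G(U)$, the derivative at $\beta=1$ is

$$U'=(I+N)^{-1}U^*=c\,(55,45)/101.$$

The $a$-block of the Jacobian is $-\beta DG(U)-I$. The derivative of its trace is

$$\operatorname{tr}N-\operatorname{tr}[N(U'*\cdot)]=2-\tfrac{349}{505}\ln8>0.$$

The critical pair thus moves into the right half-plane as the exploration rate falls below $1$.

*Cubic coefficient.* Write $a=\zeta\phi+\bar\zeta\bar\phi$ and $s=s_{20}\zeta^2+s_{11}|\zeta|^2+\bar s_{20}\bar\zeta^2+\cdots$. Then

$$s_{11}=(I+N)^{-1}N(\phi*\bar\phi),\qquad s_{20}=\tfrac12\big[(1+\tfrac{2i}5)I+N\big]^{-1}N(\phi*\phi).$$

Direct substitution gives

$$\phi*\phi=0.3(1-i)\phi+0.5(1+i)\bar\phi,\qquad \phi*\bar\phi=0.4(1+i)\phi+0.4(1-i)\bar\phi,$$

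and the $\phi$-component of $K(\phi,\phi,\bar\phi)$ is $0.38$. These decimals are exact.

The equation for $\zeta$ has no quadratic terms. Its coefficient of $\zeta|\zeta|^2$ is the $\phi$-component of $-N[s_{11}*\phi+s_{20}*\bar\phi-\frac12K(\phi,\phi,\bar\phi)]$, namely

$$-\lambda\Big[\frac{0.24\,\lambda}{2+0.2i}+\frac{0.32\,\bar\lambda}{2-0.2i}+\frac{0.12\,\lambda}{2+0.6i}+\frac{0.25\,\bar\lambda}{2+0.2i}-0.19\Big]\approx-0.282-0.008\,i.$$

Its real part is negative. By the Hopf bifurcation theorem [24], an attracting periodic orbit exists at all common exploration rates slightly below $1$. ∎
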